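# Approximate maximum principle below the mesh scale: Lie brackets and the relaxation of equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete approximations of optimal control problems with smooth dynamics, an arbitrary compact (possibly finite) control set, Lipschitzian cost and inequality constraints, and smooth endpoint equality constraints. The classical Approximate Maximum Principle requires the equalities to be relaxed by amounts much larger than the step $h=1/N$. We show that the required relaxation is governed by the lower central series of the Lie algebra of the system. Under a rank condition on the brackets of length at least $w$ at the limiting endpoint, any relaxation much larger than $h^w$ suffices. The approximate maximum condition then holds outside $O(N^{1-\kappa})$ mesh points, with an explicit $\kappa>0$ and with no properness assumption, and normal processes are approximated by feasible discrete ones. For generic systems and independent constraint gradients every power $w$ is allowed. Examples show that neither the order $h^w$ nor the size of the exceptional set can be improved in general. For analytic bracket-generating systems with finitely many control values we prove a dichotomy: either every one-step scheme approximates an open dense set of reachable points to all orders in $h$, or exact sampling misses almost every target by a fixed power of $h$.

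**Mathematics Subject Classification.** 49K15, 49M25, 49J52, 93B03, 93C55.

**Keywords and phrases.** Discrete approximations, maximum principles, equality constraints, Lie brackets, finite control sets.

## 1. Introduction

The *Pontryagin Maximum Principle* (PMP) [15] concerns the problem

$$
(P)\quad\begin{cases}
\text{minimize }\varphi_0(x(1))\text{ subject to}\\
\dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e. }t\in[0,1],\quad x(0)=x_0\in\mathbb R^n,\\
\varphi_i(x(1))\le0,\quad i=1,\dots,l,\\
\psi_i(x(1))=0,\quad i=1,\dots,q.
\end{cases}
$$

With $H(x,p,u):=\langle p,f(x,u)\rangle$, it states that an optimal process $(u^*,x^*)$ satisfies

$$H(x^*(t),p(t),u^*(t))=\max_{v\in U}H(x^*(t),p(t),v)\quad\text{a.e.}\tag{1.1}$$

along a solution of

$$\dot p(t)=-\nabla_xH(x^*(t),p(t),u^*(t))\tag{1.2}$$

subject to a transversality condition. No convexity is needed, and $U$ may be finite.

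Put $h:=1/N$ and $T_N:=\{0,h,\dots,1-h\}$. We consider the *discrete approximations*

$$
(P_N)\quad\begin{cases}
\text{minimize }\varphi_0(x_N(1))\text{ subject to}\\
x_N(t+h)=x_N(t)+hF(h,x_N(t),u_N(t)),\quad u_N(t)\in U,\ t\in T_N,\quad x_N(0)=x_0,\\
\varphi_i(x_N(1))\le0,\quad i=1,\dots,l,\\
|\psi_i(x_N(1))|\le\delta_{iN},\quad i=1,\dots,q,
\end{cases}
$$

where $F(0,\cdot,\cdot)=f$. The main example is the Euler scheme $F=f$.

Without convexity, optimal processes $(\bar u_N,\bar x_N)$ of $(P_N)$ need not maximize $H$. The *Approximate Maximum Principle* (AMP) asks instead that, for a given $\varepsilon>0$ and large $N$,

$$H(\bar x_N(t),p_N(t+h),\bar u_N(t))\ge\max_{v\in U}H(\bar x_N(t),p_N(t+h),v)-\varepsilon,\tag{1.3}$$

where

$$p_N(t)=p_N(t+h)+h\nabla_xH(\bar x_N(t),p_N(t+h),\bar u_N(t)),\qquad t\in T_N.\tag{1.4}$$

Such a result expresses the stability of the PMP under discretization.

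Gabasov and Kirillova [6] proved the AMP for smooth problems without endpoint constraints. Mordukhovich [10] proved it for smooth constrained problems; see also [11], Section 6.4, and [12]. His theorem assumes that the optimal controls are *proper*, a discrete form of one-sided continuity, and that the relaxations satisfy the *consistency condition*

$$h/\delta_{iN}\to0,\qquad i=1,\dots,q.\tag{1.5}$$

Mordukhovich and Shvartsman [13] treated sums of convex and smooth functions by evaluating the transversality condition at a limiting endpoint, with the equalities relaxed by a fixed amount. They left the case (1.5) open ([13], Remark 3.2). They also showed, by an arithmetic example with three control values, that the AMP can fail when the relaxations vanish too fast ([13], Example 5.1).

Condition (1.5) agrees with the known approximation estimates for nonconvex systems. Both the Euler scheme for nonconvex inclusions [17] and the rounding of relaxed controls [16] have errors of order $h$. Targets can be reached exactly by sampled controls under convexity and regularity assumptions [3], but this is impossible for almost every target when $U$ is finite. It is therefore natural to regard $h$ as the resolution of a nonconvex discrete system.

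The main goal of this paper is to show that the resolution is usually much finer, and to identify what controls it. We assign weights $w_i\in\mathbb N$ to the equality constraints by a rank condition on Lie brackets at one point, and we replace (1.5) by the *bracket consistency condition*

$$h^{w_i}/\delta_{iN}\to0,\qquad i=1,\dots,q.\tag{1.6}$$

For a single constraint, any $w$ is allowed such that some bracket of length at least $w$ is not orthogonal to its gradient. Thus the *longest* bracket that moves the constraint is what counts, whereas in sub-Riemannian distance estimates it is the shortest. In the example of [13] all brackets vanish. For a generic system, brackets of arbitrarily large length span the whole space.

Under (1.6) we prove the AMP outside an exceptional set of mesh points of vanishing density. Such a set is unavoidable. The cost and inequality constraints are only Lipschitzian, and properness is not assumed. Unlike [13], we take the dynamics to be $C^\infty$ and the control set to be constant.

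Several ideas in the proofs come from elsewhere. Successive correction by commutators is the principle of the Solovay–Kitaev algorithm [4]. Since controls cannot be run backward, we replace commutators by the positive words that Mal'cev [9] and Neumann and Taylor [14] used to describe subsemigroups of nilpotent groups. Multipliers are produced by the method of metric approximations [11] and a penalization of Ekeland type [5]. The alternative between dense and lattice-like reachable sets was studied, for a fixed step and an unbounded horizon, by Bicchi, Marigo and Piccoli [2].

Section 2 collects the assumptions and standard facts, and Section 3 states and discusses the results. Section 4 proves the AMP and the approximation theorem through a series of lemmas. Section 5 proves the dichotomy for analytic systems, and Section 6 gives three examples on sharpness.

## 2. Preliminaries

The following assumptions are in force throughout.

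**(H1)** $U$ is a compact metric space. The map $F\colon[0,1]\times\mathbb R^n\times U\to\mathbb R^n$ satisfies $F(0,x,u)=f(x,u)$ and $\|F(h,x,u)\|\le c(1+\|x\|)$. Both $F$ and $\nabla_xF$ are continuous, and $F(\cdot,\cdot,u)$ is $C^\infty$ for each $u$.

**(H2)** The map $\varphi=(\varphi_0,\dots,\varphi_l)$ is locally Lipschitz, and $\psi=(\psi_1,\dots,\psi_q)$ is $C^1$.

We call such an $F$ a *scheme* and write $f_u:=f(\cdot,u)$. Besides the Euler scheme, (H1) covers explicit Runge–Kutta schemes with the control frozen on each step. It also covers *exact sampling*, in which one step is the time-$h$ flow of $f_u$. Smooth dependence on time is included by adding a state variable.

**Subdifferentials.** The symbol $\partial$ denotes the limiting subdifferential [11]. For locally Lipschitz functions it contains the proximal subgradients, is bounded by the Lipschitz constant, is positively homogeneous, has a closed graph, and satisfies $\partial(g_1+g_2)\subset\partial g_1+\partial g_2$. Consequently,

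$$(\nu,y)\mapsto\partial\langle\nu,\Phi\rangle(y)\quad\text{has a closed graph for every locally Lipschitz map }\Phi.\tag{2.1}$$

For the sum of a smooth and a convex function, $\partial$ is the subdifferential used in [13].

**Brackets.** Put $[g,B]:=(\nabla B)g-(\nabla g)B$. A *bracket of length $s$* is a field $[f_{u_1},[f_{u_2},\dots,[f_{u_{s-1}},f_{u_s}]\dots]]$. Let

$$L^j(x):=\operatorname{span}\{B(x)\mid B\text{ is a bracket of length at least }j\}.$$

The spaces $L^1(x)\supset L^2(x)\supset\cdots$ are the values at $x$ of the lower central series of the Lie algebra generated by the $f_u$.

**Discrete controls.** We identify discrete controls with step functions. We write $x[u]$ for the discrete trajectory of $u$, and $d(u,v)$ for the number of mesh points at which $u$ and $v$ differ. By Gronwall's inequality, all trajectories lie in a fixed ball, and there is $M\ge1$ such that

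$$\|x[u](t+h)-x[u](t)\|\le Mh,\qquad\|x[u](t)-x[v](t)\|\le Mh\,d(u,v),\tag{2.2}$$

and every solution of (1.4) satisfies $\|p_N(t)\|\le M\|p_N(1)\|$. If $\bar u_N\to u^*$ in measure, then the discrete trajectories converge uniformly to $x^*$. Solutions of (1.4) with convergent terminal values then converge uniformly to a solution of (1.2).

**Lemma 2.1** (needle variations). *Let $d(u_N,\bar u_N)=o(N)$, and let $p_N$ solve (1.4) along $(\bar u_N,\bar x_N)$ with $\|p_N(1)\|\le1$. Let $u'$ be obtained from $u_N$ by placing $v\in U$ at a point $t_*$ where $u_N(t_*)=\bar u_N(t_*)$. Then, uniformly in $t_*$, $v$ and $p_N(1)$,*

$$\langle p_N(1),x[u'](1)-x[u_N](1)\rangle=h\big\langle p_N(t_*+h),f(\bar x_N(t_*),v)-f(\bar x_N(t_*),\bar u_N(t_*))\big\rangle+o(h).$$

*Proof.* Put $\Delta:=x[u']-x[u_N]=O(h)$. By (2.2) and uniform continuity, the right-hand side equals $\langle p_N(t_*+h),\Delta(t_*+h)\rangle+o(h)$.

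For $t>t_*$ we have $\Delta(t+h)=(I+hA(t))\Delta(t)$, where $A(t)$ is an average of $\nabla_xF$ over a segment. The matrices $A(t)$ are bounded. Outside $o(N)$ points they differ by $o(1)$ from $\bar A(t):=\nabla_xf(\bar x_N(t),\bar u_N(t))$. By (1.4), one step changes $\langle p_N,\Delta\rangle$ by $h\langle p_N(t+h),(A(t)-\bar A(t))\Delta(t)\rangle$, and these changes sum to $o(h)$. □

## 3. The main results and discussions

**Definition 3.1.** Given $w=(w_1,\dots,w_q)\in\mathbb N^q$, put $r:=\max_iw_i$ and $I_j:=\{i\mid w_i\ge j\}$. The weights $w$ are *admissible at $\bar x$* if, for $j=2,\dots,r$, the linear map

$$A_jz:=\big(\langle\nabla\psi_i(\bar x),z\rangle\big)_{i\in I_j}$$

sends $L^j(\bar x)$ onto $\mathbb R^{I_j}$. Let $s_j$ be the least $s$ such that the brackets of lengths $j,\dots,s$ suffice for this, and put

$$\kappa:=\min_{2\le j\le r}\frac{j-1}{s_j}.\tag{3.1}$$

If $r=1$ or $q=0$, there is no condition, and we put $\kappa:=1$.

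The endpoints $\bar x_N(1)$ are bounded, so the convergence assumed in the next theorem always holds along a subsequence.

**Theorem 3.2** (approximate maximum principle under bracket consistency). *Let $(\bar u_N,\bar x_N)$ be optimal to $(P_N)$ for $N$ in an infinite set of integers, and let $\bar x_N(1)\to\bar x$. Assume that $w$ is admissible at $\bar x$ and that (1.6) holds. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $N$, there exist $\lambda_N\in\mathbb R^{l+1}$, $\mu_N\in\mathbb R^q$ and a solution $p_N$ of (1.4) satisfying:*

- *the* sign *and* nontriviality conditions
$$\lambda_{iN}\ge0\ \text{ for }i=0,\dots,l,\qquad\|\lambda_N\|^2+\|\mu_N\|^2=1;\tag{3.2}$$
- *the* complementary slackness conditions
$$\lambda_{iN}\varphi_i(\bar x)=0\ \text{ for }i=1,\dots,l;\tag{3.3}$$
- *the* transversality condition
$$-p_N(1)\in\partial\big(\langle\lambda_N,\varphi\rangle+\langle\mu_N,\psi\rangle\big)(\bar x);\tag{3.4}$$
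- *the* approximate maximum condition *(1.3) at all $t\in T_N$ except at most $C_\varepsilon N^{1-\kappa}$ points.*

The exceptional points occupy a total time $O(h^\kappa)$, so they disappear in the limit. In particular, if the controls $\bar u_N$ converge in measure, their limit satisfies the PMP (Lemma 4.4).

The next theorem shows that such small relaxations leave the discrete problems feasible. A feasible process $(u^*,x^*)$ of $(P)$ is *normal* if there is no triple $(\lambda,\mu,p)$ with $\lambda_0=0$ that satisfies (1.1), (1.2) and (3.2)–(3.4) at $\bar x=x^*(1)$.

**Theorem 3.3** (approximation of normal processes). *Let $(u^*,x^*)$ be a normal feasible process of $(P)$, and let $w$ be admissible at $x^*(1)$. Then there are $\gamma>0$ and discrete controls $u_N\to u^*$ in measure such that, for all large $N$,*

$$\varphi_i(x[u_N](1))\le0\quad(i=1,\dots,l),\qquad|\psi_i(x[u_N](1))|\le\gamma h^{w_i}\quad(i=1,\dots,q).$$

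*If $u^*$ is piecewise constant, one can also arrange that $\|x[u_N](1)-x^*(1)\|=O(h^\kappa)$.*

For analytic systems, the bracket condition is also necessary for a conclusion of all orders that does not depend on the scheme. Let $R$ be the reachable set of the differential equation at time $1$, and let $R_N$ be the set of all discrete endpoints.

**Theorem 3.4** (dichotomy). *Let $U$ be finite, let the fields $f_u$ be real analytic, and let $L^1(x)=\mathbb R^n$ for all $x$. Then exactly one of the following holds.*

**(a)** *$L^j(x)=\mathbb R^n$ for all $j$ and $x$. In this case there is an open set $\Omega\subset R$, dense in $R$, such that $\operatorname{dist}(y,R_N)=O(h^r)$ for every $y\in\Omega$, every $r$ and every scheme.*

**(b)** *There is $j$ such that $L^j(x)\ne\mathbb R^n$ for all $x$. In this case there is $r$ such that, for exact sampling and almost every $y\in\mathbb R^n$, we have $\operatorname{dist}(y,R_N)>h^r$ for all large $N$.*

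Arbitrary weights are the rule. The following argument adapts Lobry's proof of generic accessibility [8].

**Proposition 3.5** (generic systems). *There is a residual set of pairs of vector fields on $\mathbb R^n$, in the Whitney $C^\infty$ topology, with the following property. If $(f_u,f_v)$ belongs to it for some $u,v\in U$, then every $w$ is admissible at every point where the $\nabla\psi_i$ are linearly independent, and $\kappa\ge1/(2n+1)$.*

*Proof.* Fix $j\ge2$. Consider the $n\times2n$ matrix with columns $(\operatorname{ad}f_u)^kf_v(x)$, $k=j-1,\dots,j+2n-2$. The column with index $k$ equals $D^kf_v(x)(f_u(x),\dots,f_u(x))$ plus terms involving only lower derivatives of $f_v$. Hence this matrix depends submersively on the jet of the pair wherever $f_u(x)\ne0$.

Matrices of rank less than $n$ form finitely many submanifolds of codimension at least $n+1$. The same argument applies with $u$ and $v$ exchanged, and the jets with $f_u(x)=f_v(x)=0$ have codimension $2n$. By Thom's transversality theorem, a residual set of pairs avoids all these sets for all $j$. For such pairs, the brackets of lengths $j,\dots,j+2n-1$ span $\mathbb R^n$ everywhere. Thus $s_j\le j+2n-1$, and (3.1) gives the bound on $\kappa$. □

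**Remark 3.6** (linear systems). For $\dot x=Ax+u$ with $U\subset\mathbb R^n$, the brackets of length $s\ge2$ are the constant fields $\pm A^{s-1}(u-v)$. Suppose that the vectors $A^k(u-v)$, $k\ge0$, span $\mathbb R^n$. Then $L^j=A^{j-1}\mathbb R^n$ for $j\ge2$, so the constraint $x(1)=y$ admits all weights exactly when $A$ is invertible.

If $A$ is singular and $U$ is finite, take $\eta\ne0$ with $A^\top\eta=0$. On Euler endpoints, $\langle\eta,\cdot\rangle$ takes at most $(N+1)^{|U|}$ values. By the Borel–Cantelli lemma, the conclusion of (b) then holds for the Euler scheme too.

Example 5.1 of [13] has $A=0$. If its equation $\dot y=v$ is replaced by $\dot y=v-\alpha y$ with any $\alpha\ne0$, its constraint $y(1)=0$ admits every weight.

**Remark 3.7** (weights equal to one). For $w=(1,\dots,1)$, condition (1.6) is (1.5), and the exceptional set has bounded cardinality. Suppose in addition that the controls are proper: along convergent sequences of mesh points $t_N$ and for each fixed $k$, the distance from $\bar u_N(t_N)$ to one of $\bar u_N(t_N\pm kh)$ tends to zero. A violation of (1.3) with $2\varepsilon$ along a subsequence would then produce arbitrarily many neighboring violations with $\varepsilon$. Hence (1.3), with $2\varepsilon$, holds at every mesh point for large $N$. Under (H1) and (H2) this answers the question in [13], Remark 3.2.

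## 4. Proofs of Theorems 3.2 and 3.3

We first construct pairs of control strings whose effects differ by very little. We then use them to correct an error of order $h$ in the constraints, and finally combine this correction with a variational argument.

A *word* $W$ is a finite, possibly empty, sequence of elements of $U$. Let $f_W$ be the sum of the fields $f_u$ over its letters. Given $m\in\mathbb N$, put $\tau:=mh$. Let $S_W$ be the transition map of the scheme when the letters of $W$ are applied from left to right and each is held for $m$ steps.

In the next lemma, $O(\tau^k)$ denotes a map that is bounded on every bounded set by a constant times $\tau^k$, uniformly in $m$ and $h$ with $\tau\le1$, and whose $x$-derivatives of each order satisfy bounds of the same kind. This notation is compatible with Taylor's formula with integral remainder.

For a single letter, $S_u(x)=x+h\sum_{i<m}F(h,x_i,u)$, where $x_i$ is the $i$-th iterate of $x$. Gronwall's inequality, applied successively to the derivatives of $x_i$, gives $x_i=O(1)$ and hence $x_i-x=O(\tau)$. Since $h\le\tau$, we get $S_u=\mathrm{id}+\tau f_u+O(\tau^2)$. By composition, every fixed word satisfies

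$$S_W=\mathrm{id}+\tau f_W+O(\tau^2).\tag{4.1}$$

Two words of equal length form a *pair $(W^+,W^-)$ of order $s$ with leading term $B$* if

$$S_{W^+}-S_{W^-}=\tau^sB+O(\tau^{s+1}).\tag{4.2}$$

Exchanging the two words changes $B$ into $-B$.

**Lemma 4.1** (brackets from positive words). *Every bracket of length $s\ge2$ is a linear combination of leading terms of pairs of order $s$.*

*Proof.* Two letters $u,v$ form a pair of order one with leading term $f_u-f_v$.

Let $(W^+,W^-)$ have order $s\ge1$ and leading term $B$, and let $V$ be any word. Put

$$X:=S_{W^+},\quad Y:=S_{W^-},\quad Z:=S_V,\quad D:=X-Y,\quad Q:=Y\circ Z-\mathrm{id},\quad g:=f_{W^-}+f_V.$$

By (4.1), both $Q$ and $Z\circ Y-\mathrm{id}$ equal $\tau g+O(\tau^2)$. Therefore

$$
\begin{aligned}
X\circ Z\circ Y-Y\circ Z\circ X&=(D\circ Z\circ Y-D)-(Q\circ X-Q\circ Y)\\
&=\tau^{s+1}(\nabla B)g-\tau^{s+1}(\nabla g)B+O(\tau^{s+2}).
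\end{aligned}
$$

So $(W^-VW^+,\,W^+VW^-)$ is a pair of order $s+1$ with leading term $[g,B]$.

Take $V$ to be a single letter $v$, then take $V$ empty, and subtract. This shows that $[f_v,B]$ lies in the span of the leading terms of order $s+1$. Since $[f_v,f_u]=[f_v,f_u-f_v]$, the lemma follows by induction. □

The next lemma reserves a short final part of the mesh. Its initial content does not depend on the error that is later corrected.

**Lemma 4.2** (correction below the mesh scale). *Let $w$ be admissible at $\bar x$, and let $\sigma\ge1$. There are constants $C,\theta>0$ and, for all large $N$, a control $\omega_N$ on the last $\Lambda_N\le CN^{1-\kappa}$ mesh points with the following property. Suppose that $u$ ends with $\omega_N$, that $b\in\mathbb R^q$, and that*

$$\|x[u](1)-\bar x\|\le\theta,\qquad\|\psi(x[u](1))-b\|\le\sigma h.$$

*Then $u$ can be changed on those $\Lambda_N$ points into a control $u'$ such that*

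$$\|x[u'](1)-x[u](1)\|\le Ch,\qquad|\psi_i(x[u'](1))-b_i|\le Ch^{w_i}\quad(i=1,\dots,q).$$

*Proof.* If $r=1$ or $q=0$, take $\Lambda_N=0$. Let $r\ge2$.

*Choice of pairs.* For $j=2,\dots,r$, Lemma 4.1 provides a finite family $\mathcal P_j$ of pairs, with orders between $j$ and $s_j$, whose vectors $A_jB(\bar x)$ span $\mathbb R^{I_j}$. We close each family under exchange of the two words. There are then $\alpha,\beta>0$ such that $\|A_jB(\bar x)\|+\alpha\le\beta$ for all these pairs and

$$\min_{\mathcal P_j}\langle e,A_jB(\bar x)\rangle\le-2\alpha\|e\|\quad\text{for all }e\in\mathbb R^{I_j}.\tag{4.3}$$

Put

$$\bar s:=\max_js_j,\qquad K:=\max\{\sigma,\,2^{\bar s}\beta^2/\alpha\},\qquad n_0:=\lceil2K/\alpha\rceil.$$

*Construction of $\omega_N$.* The *scales of stage $j$* are the numbers $\rho=2^{-k}h^{j-1}$, $k=0,1,\dots$, with $\rho\ge h^j$. For each stage $j$, each of its scales $\rho$, and each pair in $\mathcal P_j$, reserve $n_0$ *slots*. If the pair has order $s$, each of these slots contains its word $W^-$, with every letter held for

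$$m:=\lceil\rho^{1/s}/h\rceil$$

steps. Since $\rho\ge h^j\ge h^s$, we have $m\le2\rho^{1/s}/h$. Hence $\tau=mh$ satisfies

$$\rho\le\tau^s\le2^{\bar s}\rho.\tag{4.4}$$

Let $\omega_N$ be the concatenation of all slots, in any order. Its length is at most a constant times

$$N\sum_{j=2}^r\sum_{k\ge0}(2^{-k}h^{j-1})^{1/s_j}=O(N^{1-\kappa}).$$

*Effect of one switch.* To *switch* a slot is to replace its word $W^-$ by $W^+$. This does not change its length. Whatever slots have already been switched, all states on the reserved part lie within $\theta+2Mh\Lambda_N$ of $\bar x$. The transition map from the end of any slot to time $1$ has Jacobian $I+O(h\Lambda_N)$ on bounded sets, and $h\Lambda_N\to0$.

By (4.2), a switch therefore moves the endpoint by $\tau^s(B(\bar x)+\zeta)$, where $\|\zeta\|$ is as small as we wish when $\theta$ is small and $N$ is large. Fix $\theta$ accordingly. Since $\psi$ is $C^1$, a switch of stage $j$ changes the residual

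$$e:=(\psi_i(x(1))-b_i)_{i\in I_j}$$

by $\tau^sz$, where $\|z-A_jB(\bar x)\|\le\alpha$.

*Correction.* We process the stages in increasing order, and the scales of each stage in decreasing order. Suppose that $\|e\|\le2K\rho$ on entering the scale $\rho$. As long as $\|e\|>K\rho$, choose a pair by (4.3) and switch one of its unused slots of that scale. Then $\langle e,z\rangle\le-\alpha\|e\|$ and $\|z\|\le\beta$. By (4.4) and the choice of $K$,

$$\|e+\tau^sz\|\le\|e\|-\alpha\tau^s+\frac{\tau^{2s}\beta^2}{2\|e\|}\le\|e\|-\frac{\alpha\rho}2.$$

After at most $n_0$ switches we reach $\|e\|\le K\rho$, which is the entry condition for the scale $\rho/2$.

The entry condition holds at the start of stage $2$ because $K\ge\sigma$. The last scale of stage $j$ is less than $2h^j$, so this stage ends with $\|e\|\le2Kh^j$. Since $I_{j+1}\subset I_j$, the entry condition holds at the start of stage $j+1$.

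Summing over its scales, stage $j$ moves the endpoint by $O(h^{j-1})$. This proves the first estimate of the lemma. The $i$-th residual is $O(h^{w_i})$ after stage $w_i$, or initially if $w_i=1$. All later stages together change it by $O(h^{w_i})$, which proves the second estimate. □

For $a\in\mathbb R^{l+1}$, let $\mathcal M(a)$ be the set of triples $(\lambda,\mu,\xi)$ such that

$$\lambda\ge0,\qquad\|\lambda\|^2+\|\mu\|^2=1,\qquad\lambda_i(\varphi_i(\bar x)-a_i)=0\ \text{ for }i=0,\dots,l,$$
$$\xi\in\partial(\langle\lambda,\varphi\rangle+\langle\mu,\psi\rangle)(\bar x).$$

This set is compact by (2.1). We write $z_+$ for the componentwise positive part of $z$.

**Lemma 4.3** (feasibility or multipliers). *Let $w$ be admissible at $\bar x$, and let $\varepsilon>0$. There is $\gamma\ge1$, depending only on the data, $\bar x$, $w$ and $\varepsilon$, with the following property. Let $(\bar u_N,\bar x_N)$ be any discrete processes with $\bar x_N(1)\to\bar x$. Let $a^N\to a$ in $\mathbb R^{l+1}$ and $b^N\in\mathbb R^q$ satisfy*

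$$\varrho_N:=\|(\varphi(\bar x_N(1))-a^N)_+\|+\|\psi(\bar x_N(1))-b^N\|\to0.$$

*Put $K_N:=\gamma(N^{1-\kappa}+N\varrho_N)$. Then, for every large $N$, at least one of the following holds.*

**(i)** *There is a control $u'$ with $d(u',\bar u_N)\le K_N$ such that*

$$\varphi_i(x[u'](1))<a_i^N+\gamma h\quad(i=0,\dots,l),\qquad|\psi_i(x[u'](1))-b_i^N|\le\gamma h^{w_i}\quad(i=1,\dots,q).$$

**(ii)** *There is $(\lambda,\mu,\xi)\in\mathcal M(a)$ such that (1.3), with $p_N(1)=-\xi$, holds at all but at most $K_N$ mesh points.*

*Proof.* Let $\ell$ be a Lipschitz constant of $\Phi:=(\varphi,\psi)$ near $\bar x$. Put

$$\eta:=\frac\varepsilon{4(1+\ell)},\qquad\sigma_0:=\frac{M^2}{2\eta},\qquad\sigma:=\max\{1,(1+\ell)\sigma_0\}.$$

Take $C$ and $\omega_N$ from Lemma 4.2 for this $\sigma$. Let $u^0$ be $\bar u_N$ with its last $\Lambda_N$ values replaced by $\omega_N$. Define

$$\Theta_N(x):=\min_{y\in\mathbb R^n}\Big(\|x-y\|^2+\|(\varphi(y)-a^N)_+\|^2+\|\psi(y)-b^N\|^2\Big)^{1/2}.\tag{4.5}$$

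This function is $1$-Lipschitz, and $\Theta_N(\bar x_N(1))\le\varrho_N$.

Among the controls that end with $\omega_N$, choose $u$ minimizing

$$\Theta_N(x[u](1))+\eta h\,d(u,u^0).$$

A minimizer exists because $U$ is compact and $d$ is lower semicontinuous. Write $x:=x[u](1)$ and $\Theta:=\Theta_N(x)$, and let $y$ attain the minimum in (4.5). Comparison with $u^0$ gives

$$\Theta+\eta h\,d(u,u^0)\le\varrho_N+Mh\Lambda_N.$$

Let $E_N$ consist of the reserved points and the points where $u\ne u^0$. Then

$$|E_N|\le\Lambda_N+(N\varrho_N+M\Lambda_N)/\eta\le K_N$$

for a suitable $\gamma$, which we also take larger than $\sigma+(1+\ell)C$. Outside $E_N$ we have $u=\bar u_N$. Since $K_N=o(N)$, it follows that $x\to\bar x$. Also $\Theta\to0$, so $y\to\bar x$.

*Case 1: $\Theta\le\sigma_0h$.* Then $\varphi_i(x)\le a_i^N+\sigma h$ for all $i$, and $\|\psi(x)-b^N\|\le\sigma h$. Lemma 4.2 provides a control $u'$ that satisfies (i).

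*Case 2: $\Theta>\sigma_0h$.* Put

$$\tilde\lambda:=\frac{(\varphi(y)-a^N)_+}\Theta,\qquad\tilde\mu:=\frac{\psi(y)-b^N}\Theta,\qquad\tilde\xi:=\frac{x-y}\Theta.$$

The squares of their norms sum to one. The last two terms in (4.5) are the composition of $\Phi$ with a function whose gradient is Lipschitz. Expanding that function at $\Phi(y)$ and using the minimality of $y$, we obtain, for $y'$ near $y$,

$$\langle(\tilde\lambda,\tilde\mu),\Phi(y')-\Phi(y)\rangle\ge\langle\tilde\xi,y'-y\rangle-\frac{1+\ell^2}{2\Theta}\|y'-y\|^2.$$

Thus $\tilde\xi\in\partial\langle(\tilde\lambda,\tilde\mu),\Phi\rangle(y)$. With $\nu:=\|(\tilde\lambda,\tilde\mu)\|$, this gives $\|\tilde\xi\|\le\ell\nu$, and so $\nu\ge1/(1+\ell)$.

Change $u$ at a single point $t_*\notin E_N$ to any $v\in U$, and let $\Delta$ be the endpoint increment. Then $\|\Delta\|\le Mh$. Use the minimality of $u$, and test (4.5) at $x+\Delta$ with the same $y$:

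$$\Theta-\eta h\le\Theta_N(x+\Delta)\le\Theta+\langle\tilde\xi,\Delta\rangle+\frac{\|\Delta\|^2}{2\Theta}\le\Theta+\langle\tilde\xi,\Delta\rangle+\eta h.$$

Hence $\langle-\tilde\xi,\Delta\rangle\le2\eta h$. By Lemma 2.1, for large $N$, condition (1.3) holds outside $E_N$ with $p_N(1)=-\tilde\xi$ and with $3\eta$ in place of $\varepsilon$. After division by $\nu$, it holds with $3\varepsilon/4$.

It remains to move the multipliers to $\bar x$. Since $\varrho_N\to0$, we have $\varphi(\bar x)\le a$. If $\varphi_i(\bar x)<a_i$, then $\tilde\lambda_i=0$ for large $N$. By (2.1), every cluster point of the bounded triples $(\tilde\lambda,\tilde\mu,\tilde\xi)/\nu$, taken over the $N$ for which Case 2 occurs, belongs to $\mathcal M(a)$. Their distance to $\mathcal M(a)$ therefore tends to zero. Replacing them by nearest points of $\mathcal M(a)$ changes $p_N$ by $o(1)$ uniformly, and (ii) follows. □

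**Proof of Theorem 3.2.** Take $\gamma$ from Lemma 4.3. By (1.6), $\delta_{iN}\ge\gamma h^{w_i}$ for large $N$. Put

$$a_0^N:=\varphi_0(\bar x_N(1))-\gamma h,\qquad a_i^N:=-\gamma h\quad(i=1,\dots,l).$$

Let $b_i^N$ be the point of $[-\delta_{iN}+\gamma h^{w_i},\,\delta_{iN}-\gamma h^{w_i}]$ nearest to $\psi_i(\bar x_N(1))$. Feasibility of $\bar u_N$ gives $\varrho_N=O(h)$, so $K_N=O(N^{1-\kappa})$.

A control as in (i) would be feasible for $(P_N)$ and would have a smaller cost than $\bar u_N$. Hence (ii) holds, with $a=(\varphi_0(\bar x),0,\dots,0)$. This is the assertion of the theorem. □

**Lemma 4.4** (passage to the limit). *Let $\bar u_N\to u^*$ in measure, and let $\bar x=x^*(1)$. Suppose that for every $\varepsilon>0$, along some subsequence, (1.3) holds outside $o(N)$ points with $p_N(1)=-\xi_N$ for some $(\lambda_N,\mu_N,\xi_N)\in\mathcal M(a)$. Then (1.1) and (1.2) hold with $p(1)=-\xi$ for some $(\lambda,\mu,\xi)\in\mathcal M(a)$.*

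*Proof.* Choose $N_k\to\infty$ such that (1.3) holds with $\varepsilon=1/k$ outside at most $N_k/k$ points. By compactness of $\mathcal M(a)$, we may assume that the triples converge. The states and adjoint arcs then converge uniformly. The differences $\max_vH-H$ along the discrete processes converge in measure both to zero and to the corresponding difference along $(u^*,x^*,p)$. □

**Proof of Theorem 3.3.** Put $\bar x:=x^*(1)$, and choose discrete controls $\bar u_N\to u^*$ in measure. For each $\varepsilon>0$, apply Lemma 4.3 with

$$a_0^N:=\varphi_0(\bar x)+1,\qquad a_i^N:=-\gamma h\quad(i=1,\dots,l),\qquad b^N:=0.$$

Here $\varrho_N=O(h+\|\bar x_N(1)-\bar x\|)$. The limit $a$ does not depend on $\varepsilon$, and all elements of $\mathcal M(a)$ have $\lambda_0=0$.

If, for every $\varepsilon$, alternative (ii) held for infinitely many $N$, Lemma 4.4 would contradict normality. So for some $\varepsilon$, alternative (i) holds for all large $N$. It provides the required controls, since $K_N=o(N)$.

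If $u^*$ is piecewise constant, we can choose $\bar u_N$ with $\|\bar x_N(1)-\bar x\|=O(h)$. Then $K_N=O(N^{1-\kappa})$, and (2.2) gives the last assertion. □

## 5. Proof of Theorem 3.4

Let $B$ be a bracket of length at least $j$. The pullback of $B$ by the time-$t$ flow of $f_u$, evaluated at $x$, is analytic in $t$. Its Taylor coefficients are multiples of $(\operatorname{ad}f_u)^kB(x)$ and so belong to $L^j(x)$. Hence $\dim L^j$ is constant along these flows. By the Rashevskii–Chow theorem ([1], Chapter 5), it is constant on $\mathbb R^n$. Exactly one of the two rank conditions therefore holds.

**Case (a).** We use Krener's theorem in the following form ([7]; see also [1], Chapter 8). Given a bracket-generating family on a $k$-dimensional manifold, an initial point and $\theta>0$, there are $k$ fields of the family and positive times with sum less than $\theta$ at which the composition of their flows has rank $k$ as a function of the times.

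The fields $(1,f_u)$ on $\mathbb R\times\mathbb R^n$ are bracket generating because $L^2=\mathbb R^n$. Hence there is a control with constant values $u_1,\dots,u_{n+1}$ on consecutive intervals, starting at time $0$ and of total length less than $\theta$, whose endpoint has rank $n$ as a function of the $n$ interior switching times.

Replace the beginning of an arbitrary control by this piece. The endpoint at time $1$ moves by $O(\theta)$, and it still has rank $n$ in those switching times. Varying them slightly, we cover an open set of points $y$ by endpoints of processes with the same rank property.

Each such process is normal for the constraint $x(1)-y=0$. Indeed, (1.1) and continuity imply $\langle p,f_{u_i}-f_{u_{i+1}}\rangle=0$ at the $i$-th switching time. These numbers are the derivatives of $\langle p(1),x(1)\rangle$ with respect to the switching times, so $p(1)=0$.

Let $\Omega$ be the union of all these open sets. It is dense in $R$, and Theorem 3.3 with $w=(r,\dots,r)$ proves (a).

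**Case (b).** Here $j\ge2$ and $k:=\dim L^j(x)<n$. Consider the free nilpotent Lie algebra of class $j-1$ on generators $X_u$, $u\in U$. Let $G$ be its simply connected Lie group, and regard the $X_u$ as left-invariant fields.

On $G\times\mathbb R^n$, take the distribution spanned by the Lie algebra generated by the fields $(X_u,f_u)$. At each point it projects onto the tangent space of $G$, with kernel $\{0\}\times L^j(x)$. It is thus involutive and of constant rank. Let $\mathcal S$ be its leaf through $(1_G,x_0)$. The projection $\pi\colon\mathcal S\to G$ is a submersion with $k$-dimensional fibers.

Under exact sampling, every discrete control gives a point

$$\big(\exp(hX_{u(0)})\cdots\exp(hX_{u(1-h)}),\ x[u](1)\big)\in\mathcal S.$$

This point is joined to $(1_G,x_0)$ by a curve in $\mathcal S$ of uniformly bounded length, for the product of a left-invariant metric and the Euclidean metric. Leaves of a foliation of a complete Riemannian manifold are complete. By the Hopf–Rinow theorem, all these points, for all $N$, lie in one compact set $\mathcal K\subset\mathcal S$.

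Cover $\mathcal K$ by finitely many relatively compact charts in which $\pi$ is a coordinate projection. For every $g\in G$, the projection of $\mathcal K\cap\pi^{-1}(g)$ to $\mathbb R^n$ then lies in a bounded number of uniformly Lipschitz images of $[0,1]^k$. For $\delta\le1$, its $\delta$-neighborhood has volume at most $C\delta^{n-k}\le C\delta$.

The automorphism $X_u\mapsto hX_u$ shows that the number of group elements that occur equals the number of products of $N$ factors $\exp X_u$. Finitely generated nilpotent groups have polynomial growth [18], so this number is $O(N^D)$ for some integer $D$.

With $r:=D+2$, the $h^r$-neighborhood of $R_N$ has volume $O(N^{-2})$. The Borel–Cantelli lemma proves (b). □

## 6. Sharpness of the results

All three examples use the Euler scheme. Vector fields that grow faster than linearly are cut off outside a ball containing all trajectories. The examples establish sharpness for the class of systems considered. A particular system may tolerate smaller relaxations.

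**Example 6.1** (the order $h^{w}$ cannot be improved). Fix $r\ge1$. Take controls $(v,u)\in\{-1,0,1\}\times\{0,1\}$, zero initial data, and

$$\dot x_1=v,\quad\dot x_j=x_{j-1}\ \ (2\le j\le r),\qquad\dot y_1=u,\quad\dot y_j=uy_{j-1}\ \ (2\le j\le r+1).$$

Let $P$ be Newton's polynomial expressing the power sum of degree $r+1$ through the elementary symmetric functions. Put

$$\varphi_0:=-y_1,\qquad\psi:=x_r+\tfrac12P(y),\qquad\delta_N:=h^r/4.$$

The weight $r$ is admissible everywhere, since for $r\ge2$ the field $\pm\partial/\partial x_r$ is a bracket of length $r$.

At a discrete endpoint we have $x_r\in h^r\mathbb Z$. Moreover, $y_j$ is the $j$-th elementary symmetric function of the numbers $hu(t)$, so

$$P(y)=\sum_{t\in T_N}(hu(t))^{r+1}=h^ry_1.\tag{6.1}$$

Thus $\psi\in h^r(\mathbb Z+y_1/2)$ with $0\le y_1\le1$, and feasibility forces $y_1\le1/2$. An optimal control is given by $v\equiv0$, with $u=1$ at the first $\lfloor N/2\rfloor$ points and $u=0$ afterwards. This sequence is proper.

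Letting $N\to\infty$ in (6.1) shows that $P$ vanishes along the integral curve of $(1,y_1,\dots,y_r)$ through the origin. Hence on $[1/2,1]$ the coefficient of $u$ in $H$ is $\lambda_{0N}+o(1)$. The coefficient of $v$ is $-\mu_N(1-t)^{r-1}/(r-1)!+o(1)$. For any multipliers satisfying (3.2) and (3.4), at all mesh points in $[1/2,3/4]$,

$$\max_UH-H=\lambda_{0N}+|\mu_N|\frac{(1-t)^{r-1}}{(r-1)!}+o(1)\ge\frac{4^{1-r}}{(r-1)!}+o(1).$$

The AMP therefore fails on a fixed fraction of the mesh. The optimal values of $(P_N)$ tend to $-1/2$, while that of $(P)$ is $-1$. By Theorem 3.2, the conclusion of that theorem is restored as soon as $\delta_N/h^r\to\infty$.

**Example 6.2** (the exceptional set is unavoidable). Fix $s\ge2$, and let $U:=\{0,e_1,e_2,e_3\}\subset\mathbb R^3$. With zero initial data, consider

$$\dot x=u_1,\qquad\dot y=x^{s-1}u_2+u_3,\qquad\dot z=u_1+u_2,$$

and put

$$\varphi_0:=z,\qquad\psi:=y-\tfrac12,\qquad\delta_N:=h^{3/2}.$$

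At $\bar x=(0,1/2,0)$, the only nonzero brackets of length at least two have length $s$ and are multiples of $\partial/\partial y$. So $w=2$ is admissible, $\kappa=1/s$, and (1.6) holds.

The control equal to $e_3$ on $[0,1/2]$ and to $0$ afterwards is feasible for $(P)$, normal, and of zero cost. By Theorem 3.3, the problems $(P_N)$ are feasible for large $N$, and their optimal endpoints tend to $\bar x$.

Let $N$ be large and odd, and suppose that an optimal control takes a value in $\{e_1,e_2\}$ at exactly $k$ points. Its endpoint satisfies $y\in h\mathbb Z+[0,(kh)^s]$. Since $\operatorname{dist}(1/2,h\mathbb Z)=h/2$, feasibility gives $(kh)^s\ge h/4$. Hence

$$k\ge\tfrac12N^{1-\kappa}.$$

Since $kh\to0$, each of the values $0$ and $e_3$ is taken at $N/2+o(N)$ points, and

$$H=-\lambda_{0N}(u_1+u_2)-\mu_Nu_3+o(1).$$

Take $\varepsilon=1/4$. If $|\mu_N|\ge1/2$, then (1.3) fails either at all points with value $0$ or at all points with value $e_3$. Otherwise $\lambda_{0N}>1/2$, and it fails at the $k$ points above. Thus every optimal control, with every choice of multipliers, has at least $\frac12N^{1-\kappa}$ exceptional points.

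**Example 6.3** (no universal rate beyond all powers). Let $\delta_N>0$ be any sequence with $\delta_N/h^r\to0$ for every $r$. Choose integers $N_0<N_1<\cdots$ with

$$(N_d+1)^{(d+1)^2}\delta_{N_d}\le2^{-d}.$$

Then choose $0<c_i\le1/i!$ with $\sum_{i>d}c_i\le\delta_{N_d}$ for all $d$, and put $g(x):=\sum_{i\ge0}c_ix^i$. Consider

$$\dot x=1,\qquad\dot y=ug(x),\qquad u\in\{0,1\},\qquad x(0)=y(0)=0,\qquad\psi:=y-\theta.$$

The brackets of length $j\ge2$ are $\pm g^{(j-1)}(x)\,\partial/\partial y$ or zero, and $g^{(j-1)}(1)>0$. So every weight is admissible. Every $\theta\in(0,\int_0^1g)$ is attained by a normal process with one switch. By Theorem 3.3, the discrete problems are eventually feasible for a relaxation equal to any fixed power of $h$.

On the other hand,

$$y_N(1)=\sum_{i\ge0}c_ih^{i+1}\sum_{k=0}^{N-1}u_N(kh)\,k^i.$$

The inner sum is an integer between $0$ and $N^{i+1}$. The terms with $i\le d$ therefore take at most $(N+1)^{(d+1)^2}$ values together, and the remaining terms contribute at most $\delta_{N_d}$. The set of $\theta$ for which $(P_{N_d})$ is feasible with relaxation $\delta_{N_d}$ has measure at most $4\cdot2^{-d}$. For almost every $\theta$, the problems $(P_{N_d})$ are infeasible for all large $d$. Admissibility of all weights thus guarantees every power of $h$, but no prescribed faster rate.
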